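\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\bf Unbiased Score Matching for Regression with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncation and size-biased sampling give each observation in a regression its own normalizing constant. Score matching avoids these constants but, like maximum likelihood, it can be inconsistent when the number of covariates is proportional to the sample size. We show that moving one matrix inverse inside a derivative makes the score matching estimator of the natural parameter exactly unbiased. For every fixed design whose leverages are bounded by a constant below $1/2$, the resulting closed-form estimator recovers every contrast at the least squares rate. No sparsity, covariate distribution or knowledge of the error covariance is required. The constant $1/2$ is sharp: there is a design with leverage $1/2$ in which no estimator attains this rate. The construction also yields exact finite-sample confidence intervals whose length has the same order. When the support is connected and the means are bounded, the Rao--Blackwellized estimator attains the Cram\'er--Rao bound as soon as the largest leverage tends to zero, however slowly. A variance bound with the same threshold holds for every canonical exponential family regression whose densities have bounded variation.
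\end{abstract}

\section{Introduction}

When the chance of recording a response depends on its value, the likelihood of a regression model contains one normalizing constant for each observation. Score matching (Hyv\"arinen, 2005) fits such models without evaluating the constants. Boundaries of the sample space are handled by a weight function that vanishes there (Hyv\"arinen, 2007; Yu et al., 2019; Liu et al., 2022). Xu et al.\ (2022) developed score matching for regression under a fixed design, with truncated Gaussian regression and size-biased sampling as their continuous examples. Their aims were small bias, $\sqrt n$-consistency and reliable confidence intervals, and their theory keeps the number $p$ of covariates fixed.

This leaves open the question of which designs allow those aims to be met. In the linear model the answer is classical. Least squares is unbiased for every design, and all its contrasts are asymptotically normal once the largest leverage tends to zero (Huber, 1973). In nonlinear models, the errors in many estimated coefficients accumulate into a bias (Neyman and Scott, 1948), and maximum likelihood generally needs $p^2/n\to0$ (Portnoy, 1988).

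Several methods relax this requirement. For independent and identically distributed data, the jackknife reaches $p\approx n^{2/3}$ (Lin et al., 2024). Higher-order corrections reach $p\log^2n=o(n)$ for precision matrices and linear projection parameters (Chang and Kuchibhotla, 2026). Bonhomme et al.\ (2024) remove any fixed number of bias terms when the nuisance parameters form small, consistently estimable blocks. Results with $p$ proportional to $n$ typically assume a covariate distribution (Sur and Cand\`es, 2019), or concern parameters common to all strata of a panel (Andersen, 1970; Honor\'e, 1992). For truncated regression, Daskalakis et al.\ (2019) obtain a Euclidean error of order $\sqrt{p/n}$ up to logarithms, and Daskalakis et al.\ (2020) treat sparse coefficients. None of these results gives $\sqrt n$ inference on a coefficient of a truncated regression under a general fixed design with $p$ proportional to $n$.

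We make four contributions: (i) a closed-form, exactly unbiased score matching estimator that attains the least squares rate whenever the leverages stay below $1/2$; (ii) exact confidence intervals with the same rate; (iii) full efficiency under Huber's leverage condition, with no further restriction on $p$; and (iv) a proof that no estimator can improve the threshold $1/2$. The main tool is a dimension-free bound on the inverse of a randomly weighted Gram matrix.

Several ingredients are known. Integration by parts gives unbiased estimators of natural parameters when the density is smooth and vanishes at the boundary (Hudson, 1978), which is the property that truncation destroys. A divergence containing an inverse Gram matrix is standard in Malliavin calculus (Nualart, 2006) and statistical mechanics (Rugh, 1997; Ciccotti et al., 2005). Artstein et al.\ (2004) bound the Fisher information of a marginal by choosing a vector field. Our intervals combine classical conditional inference with integration along flow lines, as used for importance sampling by Rotskoff and Vanden-Eijnden (2019). The matrix bound uses the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009) to build a certificate, in the spirit of Gross (2011).

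Section 2 describes the models. Section 3 defines the estimator and the intervals and states their properties. Section 4 studies the one-way layout, which shows that the threshold is sharp. All proofs are in the Appendix.

\section{Regression Models with Truncation or Size Bias}

Let $y_1,\dots,y_n\in\R^d$ be independent responses with fixed covariates $x_1,\dots,x_n\in\R^p$, where $n\ge p+d$. The matrix $X$ with rows $x_i^\top$ has rank $p$, and its largest leverage is
\[
\kappa=\max_i x_i^\top(X^\top X)^{-1}x_i\ \ge\ p/n .
\]
The density of $y_i$ is
\begin{equation}\label{model}
f_i(y)=\frac1{Z_i}\,p_0(y)\,\phi(y;Bx_i,\Lambda^{-1}).
\end{equation}
Here $\phi(\cdot\,;\mu,\Sigma)$ is the Gaussian density, and both $B\in\R^{d\times p}$ and the precision matrix $\Lambda$ are unknown. The known function $p_0\le1$ is the probability of recording a response. It is smooth and positive on an open set $S$ and zero elsewhere. Thus $Z_i$ is the probability that a response with covariate $x_i$ is recorded.

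The natural parameter is $\Theta=(A,\Lambda)$ with $A=\Lambda B$. We write its rows as $\theta_1^\top,\dots,\theta_d^\top$. The score is
\begin{equation}\label{score}
\nabla\log f_i(y_i)=\nabla\log p_0(y_i)+\Theta z_i,\qquad z_i=(x_i^\top,-y_i^\top)^\top .
\end{equation}

\begin{exmp}[Truncated Gaussian regression]
Let $p_0$ be the indicator of $S$. Xu et al.\ (2022) take $S=(0,\infty)^d$. Our results cover every finite union of open convex sets.
\end{exmp}

\begin{exmp}[Size-biased sampling]
For $d=1$, take $p_0(y)=y/(1+y)$ on $(0,\infty)$. One may also take a step function, as in models of publication bias, after removing its finitely many jump points from $S$.
\end{exmp}

We also treat a class that need not have the Gaussian form (\ref{model}).

\begin{exmp}[Canonical exponential family regression]\label{glm}
Let $d=1$ and let $f_i(y)\propto p_{0i}(y)\exp(y\,x_i^\top\beta)$ be Lebesgue densities, with $p_{0i}\ge0$ known. This includes exponential regression, gamma regression with known shape, and their truncated versions.
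\end{exmp}

\section{Score Matching and Its Unbiased Version}

Write $Y=(y_1,\dots,y_n)$ and $\partial_{ij}=\partial/\partial y_{ij}$. Choose a smooth function $\omega:S\to(0,1]$ that vanishes at the boundary, and put $w=\omega^2$, $\omega_i=\omega(y_i)$ and $w_i=\omega_i^2$. Define
\[
\Gamma=\sum_{i=1}^nw_iz_iz_i^\top,\qquad G=\Gamma^{-1},\qquad h_i=w_iz_i^\top Gz_i .
\]
The set $\mathcal O\subset S^n$ on which $\Gamma$ is invertible is open and has probability one.

\subsection{Unbiased score matching}

Weighted score matching minimizes $\sum_i\{w\|\nabla\log f_i\|^2+2\,\mathrm{div}(w\nabla\log f_i)\}(y_i)$. If the symmetry of $\Lambda$ is not imposed, the solution is
\[
\hat\theta_j^{\rm SM}=-G\sum_{i=1}^n\frac{\partial_{ij}\{p_0(y_i)\,w_iz_i\}}{p_0(y_i)} .
\]
The matrix $G$ depends on the responses. We move it inside the derivative:
\begin{equation}\label{est}
\hat\theta_j=-\sum_{i=1}^n\frac{\partial_{ij}\{p_0(y_i)\,w_iGz_i\}}{p_0(y_i)} .
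\end{equation}
Let $e_j\in\R^{p+d}$ be the unit vector at position $p+j$. Differentiation gives
\[
\hat\theta_j=-G\sum_{i=1}^n\Big[(1-h_i)\{(\partial_{ij}w_i)z_i-w_ie_j\}+w_i\{\partial_{ij}\log p_0(y_i)+w_i\,e_j^\top Gz_i\}z_i\Big],
\]
so the cost is that of one weighted least squares fit. Let $\hat\Theta=(\hat A,\hat\Lambda)$ have rows $\hat\theta_j^\top$. Put $\hat B=\hat\Lambda^{-1}\hat A$, or $\hat B=0$ if $\hat\Lambda$ is singular.

If $p_0=\omega=1$ on $\R^d$, then $\hat B$ is the least squares estimator, and $\hat\Lambda$ is $n-p-d-1$ times the inverse of the residual sum of squares matrix. If $\Lambda$ is known, we use (\ref{est}) with $z_i=x_i$ and with $p_0(y)$ replaced by $p_0(y)e^{-y^\top\Lambda y/2}$.

\subsection{Exact confidence intervals}

Fix $j$ and a nonzero $b\in\R^{p+d}$. Let $\psi_0=b^\top\theta_j$ and $\hat\psi(Y)=b^\top\hat\theta_j$. Starting from the data, solve
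\begin{equation}\label{flow}
\frac{d y_{ij}}{dt}=v_i(Y):=w_iz_i^\top Gb,\qquad i=1,\dots,n,
\end{equation}
holding the other coordinates fixed. Let $Y(t)$, $t_-<t<t_+$, be the maximal solution in $\mathcal O$. Define
\[
m(t;\psi)=\exp\Big\{\psi t-\int_0^t\hat\psi(Y(s))\,ds\Big\},\qquad
U(\psi)=\Bigg\{1+\frac{\int_0^{t_+}m(t;\psi)\,dt}{\int_{t_-}^0m(t;\psi)\,dt}\Bigg\}^{-1}.
\]
Both integrals are almost surely finite at $\psi_0$, as shown in the Appendix. Hence $U$ is well defined and nonincreasing. Our confidence interval is
\[
\mathcal C_\alpha=\{\psi:\ \alpha/2\le U(\psi)\le1-\alpha/2\}.
\]
It requires neither normalizing constants nor simulation.

\subsection{Theoretical properties of unbiased score matching}

We use the following conditions, for a constant $L\ge1$.
\begin{description}
\item[(C1)] On $S$ we have $\omega(y)\le L\,\mathrm{dist}(y,S^c)$, $\|\nabla\omega\|\le L$ and $\omega^2\|\nabla^2\log p_0\|\le L$.
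\item[(C2)] For every $t>0$, the set $\{y\in S:\omega(y)\le t\}$ meets each unit cube in volume at most $Lt$.
\item[(C3)] The eigenvalues of $\Lambda$ lie in $[1/L,L]$, and $Z_i\ge1/L$ for all $i$.
\end{description}

Conditions (C1) and (C2) involve only known functions. They hold in Examples 2.1 and 2.2 when $\omega$ has bounded gradient and is comparable to $\min\{1,\mathrm{dist}(y,S^c)\}$. Such a smooth function always exists (Stein, 1970, Chapter VI). For the orthant one may take $\omega(y)=(1+\sum_jy_j^{-1})^{-1}$. Condition (C3) contains the usual lower bound on survival probabilities (Daskalakis et al., 2019).

Conditions (C2) and (C3) give $\Prob(w_i\le t)\le Ct^{1/2}$, and the exponent $1/2$ cannot be improved under truncation. When the leverages are of constant order, the weights of all observations informing some direction can be small together. The inverse of the weighted Gram matrix is then large in operator norm. Our first result shows that it nevertheless has bounded moments in each fixed direction.

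\begin{proposition}\label{gram}
Let $w_1,\dots,w_n$ be independent positive random variables with $\Prob(w_i\le t)\le t^a$ for all $t>0$, and let $W=\mathrm{diag}(w_i)$. Suppose that $q\ge1$ and $\kappa\le\kappa_0<a/q$. Then, for every $c\in\R^p$,
\[
\E\{c^\top(X^\top WX)^{-1}c\}^q\le C(a,q,\kappa_0)\,\{c^\top(X^\top X)^{-1}c\}^q .
\]
For $a=1/2$ and $q=1$, the constant may be taken to be $24/(1-2\kappa)$.
\end{proposition}

For $b=(c^\top,\tilde c^\top)^\top$ with $c\in\R^p$ and $\tilde c\in\R^d$, put
\[
\sigma_n^2(b)=c^\top(X^\top X)^{-1}c+\|\tilde c+Bc\|^2/n .
\]
Up to constants, this is the Cram\'er--Rao bound for $b^\top\theta_j$ in the untruncated model. Under (C3), $f_i$ is at most $L$ times the Gaussian density, so the Fisher information is at most $L$ times its untruncated value. No unbiased estimator can therefore have variance of smaller order than $\sigma_n^2(b)$.

\begin{theorem}\label{main}
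Suppose that (C1)--(C3) hold, and that either
\[
\text{(a) }\ \kappa\le\kappa_0<1/2,\qquad\text{or}\qquad\text{(b) }\ c=0\ \text{ and }\ p/n\le\kappa_0<1 .
\]
There are constants $n_0=n_0(\kappa_0,d)$ and $C=C(\kappa_0,d,L)$ such that, for $n\ge n_0$,
\[
\E(b^\top\hat\theta_j)=b^\top\theta_j,\qquad \Var(b^\top\hat\theta_j)\le C\sigma_n^2(b).
\]
In case (a), for every $c\in\R^p$ and $M>0$,
\[
\Prob\big\{\|(\hat B-B)c\|^2>M\,c^\top(X^\top X)^{-1}c\big\}\le C/M+C/n .
\]
\end{theorem}

Case (b) says that $\hat\Lambda$ is unbiased and $\sqrt n$-consistent with no condition on individual leverages. The next theorem concerns inference.

\begin{theorem}\label{exact}
For every design and parameter value, $U(\psi_0)$ is uniform on $(0,1)$, so that $\Prob(\psi_0\in\mathcal C_\alpha)=1-\alpha$. For fixed $\alpha\in(0,1)$,
\[
\sup_{\psi\in\mathcal C_\alpha}|\psi-\psi_0|=O_P\{\sigma_n(b)\},
\]
uniformly over the designs, parameters and contrasts covered by Theorem \ref{main}.
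\end{theorem}

For $d=1$, the hypothesis $Bc=\tau$ is equivalent to $\psi_0=0$ with $b=(c^\top,-\tau)^\top$. Theorem \ref{exact} thus gives an exact replacement for the $t$-test in truncated regression with unknown variance. In case (a), its power tends to one when both $n$ and $(Bc-\tau)^2/c^\top(X^\top X)^{-1}c$ tend to infinity.

We turn to efficiency. Replace $\hat\Lambda$ by its symmetric part and let
\[
\Theta^*=\E(\hat\Theta\mid T),\qquad T=\Big(\sum_iy_ix_i^\top,\ \sum_iy_iy_i^\top\Big).
\]
The statistic $T$ is complete and sufficient. Hence $\Theta^*$ is the minimum variance unbiased estimator in case (a) of Theorem \ref{main}.

\begin{theorem}\label{eff}
Fix $p_0$ and $L$, and let $S$ be connected. Consider any sequence of designs and parameters satisfying (C1)--(C3), $\max_i\|Bx_i\|\le L$ and $\kappa\to0$. For any nonzero linear functionals $\psi_n$ of the natural parameter, with Cram\'er--Rao bounds $\mathrm{CR}_n$,
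\[
\frac{\Var\{\psi_n(\Theta^*)\}}{\mathrm{CR}_n}\to1,\qquad
\frac{\psi_n(\Theta^*)-\psi_n(\Theta)}{\sqrt{\mathrm{CR}_n}}\stackrel{d}{\longrightarrow}N(0,1).
\]
\end{theorem}

For designs with $\kappa=O(p/n)$, the only growth condition is $p=o(n)$. Variance reduction by further Stein estimating functions is studied in fixed dimension by Nagai and Yano (2026). Our proof combines such functions with sample splitting (Schick, 1986). Because they are affine in $\Theta$, an unbiased preliminary estimate can be inserted without creating any bias.

The variance bound also extends beyond Gaussian models and smooth $p_0$.

\begin{theorem}\label{bv}
In Example \ref{glm}, suppose that at the parameter $\beta$ the density $f_i$ has total variation at most $V_i<\infty$. Suppose that the design with rows $x_i^\top/V_i$ has largest leverage $\kappa<1/2$. Then the density $g_\beta$ of $T=\sum_iy_ix_i$ is weakly differentiable, and $\hat\beta=\beta-(\nabla g_\beta/g_\beta)(T)$ does not depend on $\beta$. This estimator satisfies
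\[
\E_\beta\hat\beta=\beta,\qquad
\Cov_\beta(\hat\beta)\preceq\frac{384}{1-2\kappa}\Big(\sum_iV_i^{-2}x_ix_i^\top\Big)^{-1}.
\]
\end{theorem}

A log-concave density is bounded by the reciprocal of its standard deviation (Lov\'asz and Vempala, 2007), so one may take $V_i^2=4/\Var(y_i)$. Then $\kappa$ is the largest of the usual hat values of the generalized linear model. In every log-concave model of Example \ref{glm} with $\kappa<1/2$, the covariance of $\hat\beta$ is therefore at most $1536/(1-2\kappa)$ times the Cram\'er--Rao bound. This covers Gaussian regression with known variance truncated to any interval, however small the survival probabilities.

The matrix $\Cov_\beta(\hat\beta)$ is the Fisher information of $T$ with respect to location. Zamir's (1998) inequality bounds it when each $y_i$ has finite Fisher information, which excludes jumps. Bobkov et al.\ (2014) show that a sum of three independent variables with densities of bounded variation has finite Fisher information. Theorem \ref{bv} extends their result to linear images in every dimension, with a constant free of the dimension.

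\section{Case Study: The One-Way Layout}

Let $d=1$, let $p_0$ be the indicator of $(0,\infty)$, and let $\Lambda=1$ be known. Divide the observations into $p$ groups of equal size $m$, with mean parameters $\mu_1,\dots,\mu_p\in[0,1]$. Then $\kappa=1/m$, and (C1)--(C3) hold with $\omega(y)=y/(1+y)$. The target is the intercept $\bar\mu=p^{-1}\sum_g\mu_g$, for which $c^\top(X^\top X)^{-1}c=1/n$.

Fix $m\ge3$, set every $\mu_g$ to zero, and let $p\to\infty$. The maximum likelihood estimator of $\mu_g$ applies the inverse of the truncated mean function to the group average. The mean function is increasing and strictly convex (Sampford, 1953). By Jensen's inequality and the law of large numbers, the resulting estimator of $\bar\mu$ has a negative limit.

With sums taken over group $g$, our estimator is
\[
\hat\mu_g=\frac{\sum\{w_iy_i-(1-h_i)w'(y_i)\}}{\sum w_i},\qquad h_i=\frac{w_i}{\sum w_l}.
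\]
It is unbiased, and its average over the groups has variance $O(1/n)$. Ordinary score matching omits the positive terms $h_iw'(y_i)$, so it too is inconsistent for $\bar\mu$.

With two observations per group, the parametric rate is lost for all estimators, biased or not.

\begin{theorem}\label{sharp}
Let $m=2$, so that $\kappa=1/2$. For every $M>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{\mu\in[0,1]^p}\Prob_\mu\big(|\hat\psi-\bar\mu|>M/\sqrt n\big)\ge\frac12 ,
\]
where the infimum is over all estimators.
\end{theorem}

\section{Conclusion}

The integration by parts that removes normalizing constants can also remove incidental parameter bias exactly. For truncated regression it gives the least squares rate, with exact inference, up to the sharp leverage threshold $1/2$. This range includes designs in which maximum likelihood is inconsistent.

Some questions remain open. The threshold is a worst case over designs, and we have not determined the optimal rate at or above it, where the loss may be only logarithmic. Our constants depend on the response dimension $d$. The estimator $\Theta^*$ is an average over a parameter-free conditional distribution, and we give no running time for computing it. Finally, the argument moves the responses continuously, so it does not cover the count models of Xu et al.\ (2022).

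\section*{Appendix}

The constant $C$ may change from line to line and never depends on $n$, $p$ or $X$.

\begin{proof}[Proof of Proposition \ref{gram}]
We may assume that $X^\top X=I$ and $\|c\|=1$, so that $\|x_i\|^2\le\kappa_0$. Let $\tau_{i1}<\tau_{i2}<\cdots$, $i=1,\dots,n$, be independent Poisson processes of rate $a$. The quantity $Q=c^\top(X^\top WX)^{-1}c$ is nonincreasing in each weight, and $w_i$ stochastically dominates $e^{-\tau_{i1}}$. We may therefore take $w_i=e^{-\tau_{i1}}$.

Fix an integer $k>q$ and share each weight among the arrivals of its process:
\[
\pi_{il}=\frac{e^{-\tau_{il}}-e^{-\tau_{i,l+k}}}{k},\qquad
\sum_{l\ge1}\pi_{il}=\frac1k\sum_{l=1}^ke^{-\tau_{il}}\le w_i .
\]
Start a residual at $r(0)=c$. At time $\tau_{il}$ subtract $u_{il}x_i$ from it, where $u_{il}=x_i^\top r(\tau_{il}-)/\kappa_0$. This reduces $\|r\|^2$ by $u_{il}^2(2\kappa_0-\|x_i\|^2)\ge\kappa_0u_{il}^2$, and hence $\sum_{i,l}\kappa_0u_{il}^2\le1$. Since $\sum_i(x_i^\top r)^2=\|r\|^2$,
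\[
\frac d{dt}\E\|r(t)\|^2\le-\frac a{\kappa_0}\E\|r(t)\|^2,\qquad\text{so}\qquad \E\|r(t)\|^2\le e^{-at/\kappa_0}.
\]
Thus $r(t)\to0$ almost surely and $c=\sum_{i,l}u_{il}x_i$, summed in time order.

With $g=(X^\top WX)^{-1}c$, the Cauchy--Schwarz inequality gives
\[
Q^2=\Big(\sum_{i,l}u_{il}\,x_i^\top g\Big)^2\le\sum_{i,l}\frac{u_{il}^2}{\pi_{il}}\ \sum_iw_i(x_i^\top g)^2=Q\sum_{i,l}\frac{u_{il}^2}{\pi_{il}} .
\]
By Jensen's inequality, $(\kappa_0Q)^q\le\sum_{i,l}\kappa_0u_{il}^2\pi_{il}^{-q}$. The gap $\tau_{i,l+k}-\tau_{il}$ is independent of the history up to $\tau_{il}$. It is distributed as a gamma variable $\tau$ with shape $k$ and rate $a$. As $k>q$, the constant $C_0=k^q\E(1-e^{-\tau})^{-q}$ is finite. Therefore
\[
\E(\kappa_0Q)^q\le C_0\,\E\sum_{i,l}\kappa_0u_{il}^2e^{q\tau_{il}}
=\frac{C_0a}{\kappa_0}\int_0^\infty e^{qt}\,\E\|r(t)\|^2dt\le\frac{C_0a}{a-q\kappa_0}.
\]
For $a=1/2$ and $q=1$, take $k=2$, so that $C_0\le2(1+\E\tau^{-1})=3$. The choice $\kappa_0=\max(\kappa,1/4)$ gives the stated constant.
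\end{proof}

The next lemma justifies integration by parts. Let $f$ be a smooth positive density on an open subset of a Euclidean space, and let $\partial_1,\dots,\partial_n$ be the derivatives in $n$ of the coordinates. For smooth functions $v_i$ and positive smooth functions $\omega_i$, put
\[
\delta v=\frac1f\sum_i\partial_i(fv_i),\qquad Q=\sum_i\frac{v_i^2}{\omega_i^2},\qquad K_{il}=\frac{\omega_i}{\omega_l}\,\partial_iv_l .
\]

\begin{lemma}\label{ibp}
Suppose that $\mathcal V=\E\{\|K\|_F^2+|\sum_{i,l}v_iv_l\partial_i\partial_l\log f|\}$ is finite. Suppose also that $\E\{Q\sum_i(\omega_i\partial_i\Phi)^2\}<\infty$ for some smooth $\Phi$ with compact sublevel sets. Then $\E(\delta v)^2\le\mathcal V$, and
\[
\E(\varphi\,\delta v)=-\E\sum_iv_i\partial_i\varphi
\]
for every smooth $\varphi$ such that $\varphi$ and $\sum_iv_i\partial_i\varphi$ are bounded.
\end{lemma}

\begin{proof}
First let $v$ have compact support. The second claim is integration by parts, and two integrations by parts give
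\[
\E(\delta v)^2=\E\sum_{i,l}\big(\partial_iv_l\,\partial_lv_i-v_iv_l\,\partial_i\partial_l\log f\big).
\]
The first claim follows because $\sum_{i,l}\partial_iv_l\,\partial_lv_i=\mathrm{tr}(K^2)\le\|K\|_F^2$.

In general, let $\chi:\R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The field $v^{(k)}=\chi(\Phi/k)v$ has compact support. Its matrix $K$ has entries
\[
\chi(\Phi/k)K_{il}+k^{-1}\chi'(\Phi/k)\,(\omega_i\partial_i\Phi)\,(v_l/\omega_l).
\]
The Frobenius norm of the second term tends to zero in $L^2$, so $\limsup_k\E(\delta v^{(k)})^2\le\mathcal V$. At each point, $\delta v^{(k)}=\delta v$ for large $k$. Fatou's lemma gives the first claim, and uniform integrability gives the second.
\end{proof}

Under (C3), $f_i\le L\phi(\cdot\,;Bx_i,\Lambda^{-1})$. Summing (C2) over a tiling by unit cubes therefore gives
\begin{equation}\label{small}
\Prob(\omega_i\le t)\le Ct .
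\end{equation}

\begin{lemma}\label{rss}
Let $N=n\sum_{j=1}^de_j^\top Ge_j$. Suppose that (C2) and (C3) hold and $p\le(1-\eta)n$, where $\eta>0$. For every $r\ge1$ we have $\E N^r\le C(r,\eta,d,L)$ once $n\ge n_0(r,\eta,d)$.
\end{lemma}

\begin{proof}
The reciprocal of $e_j^\top Ge_j$ is the weighted residual sum of squares from regressing $y_{ij}$ on $x_i$ and the other coordinates of $y_i$. Suppose it is at most $nt^4$, with $t$ small. One possibility is that at least $\eta n/2$ of the $\omega_i$ are at most $t$. By (\ref{small}), this has probability at most $2^n(Ct)^{\eta n/2}$.

Otherwise there is a set of at least $(1-\eta/2)n$ observations whose unweighted residual sum of squares is at most $nt^2$. Fix such a set. Under the untruncated Gaussian law, $\Lambda_{jj}$ times this sum is conditionally $\chi^2_k$, with $k\ge\eta n/2-d\ge\eta n/4$ for large $n$. We have $\Prob(\chi_k^2\le s)\le(es/k)^{k/2}$ for $s\le k$. The joint density is at most $L^n$ times the Gaussian one, and there are at most $2^n$ sets.

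Combining the two cases and enlarging $C$,
\[
\Prob(n\,e_j^\top Ge_j\ge t^{-4})\le(Ct)^{\eta n/4},\qquad t\le1/C .
\]
This bounds the $r$th moment as soon as $\eta n/4\ge4r+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We apply Lemma \ref{ibp} on $\mathcal O$, with $f=\prod_if_i$, $\partial_i=\partial_{ij}$ and $v$ as in (\ref{flow}). Then $Q=b^\top Gb$ and $\sum_iv_iz_i=b$. Equations (\ref{score}) and (\ref{est}) give
\begin{equation}\label{error}
\delta v=b^\top(\theta_j-\hat\theta_j).
\end{equation}

\emph{Part I: reduction to a moment bound.} Put $g=Gb$ and $s_i=(\partial_iw_i)z_i^\top g-w_ie_j^\top g$. Since $\partial_iz_i=-e_j$, we have $\partial_ig=-G(s_iz_i-v_ie_j)$. Hence
\begin{equation}\label{K}
K_{il}=s_i(I-H)_{il}+(\omega_iv_i)(\omega_lz_l^\top Ge_j),\qquad H_{il}=\omega_i\omega_l\,z_i^\top Gz_l ,
\end{equation}
and $H$ is an orthogonal projection. By (C1), $\omega\le1$ and $(e_j^\top Gb)^2\le Q\,e_j^\top Ge_j$,
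\[
\sum_is_i^2\le(8L^2+2N)Q,\qquad\sum_i(\omega_iv_i)^2\le Q,\qquad\sum_l(\omega_lz_l^\top Ge_j)^2\le N/n .
\]
Thus $\|K\|_F^2\le CQ(1+N)$. The matrix $(\partial_i\partial_l\log f)$ is diagonal, and $\sum_iv_i^2|\partial_i^2\log f|\le2LQ$ by (C1) and (C3). So $\mathcal V\le C\,\E\{Q(1+N)\}$.

Take
\[
\Phi=\sum_i\{(d+1)\log(1+\|y_i\|^2)-\log\omega_i\}-\log\det\Gamma .
\]
By Hadamard's inequality, $\det\Gamma/\prod_i(1+\|y_i\|^2)^d$ is bounded. An upper bound on $\Phi$ therefore bounds every $\|y_i\|$, every $1/\omega_i$ and $1/\det\Gamma$. By (C1), the sublevel sets of $\Phi$ are compact in $\mathcal O$. Moreover,
\[
\omega_i\partial_i\log\det\Gamma=2h_i\partial_i\omega_i-2\omega_i^3z_i^\top Ge_j,
\]
so $\sum_i(\omega_i\partial_i\Phi)^2\le Cn(1+N)$. By Lemma \ref{ibp} with $\varphi=1$, the claims on the mean and variance follow once we show that
\begin{equation}\label{goal}
\E\{Q(1+N)\}\le C\sigma_n^2(b).
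\end{equation}

\emph{Part II: proof of (\ref{goal}).} If $c=0$, then $Q\le N\|\tilde c\|^2/n$, and Lemma \ref{rss} gives (\ref{goal}). This proves case (b).

In case (a), Lemma \ref{rss} applies because $p\le n/2$. Write $b$ as the sum of $(c^\top,-(Bc)^\top)^\top$ and $(0^\top,(\tilde c+Bc)^\top)^\top$. The second vector has just been treated, so suppose that $\tilde c=-Bc$. Let $\varepsilon_i=y_i-Bx_i$. The linear map $(x,u)\mapsto(x,u+Bx)$ sends $z_i$ to $(x_i,-\varepsilon_i)$, sends $b$ to $(c,0)$, and fixes each $e_j$. Block inversion in these coordinates gives
\[
Q=Q_1+\gamma^\top G_{22}\gamma,\qquad Q_1=c^\top(X^\top WX)^{-1}c,\qquad\gamma=\sum_iw_i\varepsilon_i\,x_i^\top(X^\top WX)^{-1}c,
\]
where $G_{22}$ is the lower right $d\times d$ block of $G$. Since $\|\gamma\|^2\le Q_1\sum_i\|\varepsilon_i\|^2$,
\[
Q\le Q_1(1+NR),\qquad R=n^{-1}\sum_i\|\varepsilon_i\|^2 .
\]
Choose $q$ with $1<q<1/(2\kappa_0)$. By (\ref{small}), Proposition \ref{gram} applies with $a=1/2$ to a constant multiple of the weights. It gives $(\E Q_1^q)^{1/q}\le C\,c^\top(X^\top X)^{-1}c$. All moments of $R$ are bounded by (C3), and Lemma \ref{rss} bounds the required moments of $N$. H\"older's inequality now gives (\ref{goal}).

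Finally, $(\hat B-B)c=\hat\Lambda^{-1}(\hat A-\hat\Lambda B)c$. The $j$th entry of $(\hat A-\hat\Lambda B)c$ is $b^\top\hat\theta_j$ with $\tilde c=-Bc$, and it has mean zero. Also $\|\hat\Lambda-\Lambda\|\le1/(2L)$ outside an event of probability $C/n$. Markov's inequality gives the last claim.

When $\Lambda$ is known, the same argument applies with $z_i=x_i$, $e_j=0$, $N=0$ and $Q=Q_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
\emph{Part I: coverage.} Write $m_Y(t)=m(t;\psi_0)$, and let $J_t(Y)$ be the Jacobian determinant of $Y\mapsto Y(t)$. Integrals in $t$ are over $(t_-,t_+)$. Identity (\ref{error}) holds for every design, so Liouville's formula gives
\[
m_Y(t)=f(Y(t))\,J_t(Y)/f(Y).
\]
Changing variables from $(Y,t)$ to $(Y(t),-t)$ shows that, for measurable $\varphi\ge0$,
\begin{equation}\label{transport}
\E\int m_Y(t)\,\varphi(Y,Y(t))\,dt=\E\int\varphi(Y(t),Y)\,dt .
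\end{equation}

Let $D(Y)=\int m_Y(t)\,dt$. Choose a vector polynomial $P(Y)$ with $\partial_{ij}P=z_i$ for all $i$. Then $P(Y(t))=P(Y)+tb$. Taking $\varphi(Y,Y')=\exp\{-\|P(Y)\|^2\}$ makes the right side of (\ref{transport}) finite. Thus $D<\infty$ almost surely, and $\rho_Y=m_Y/D(Y)$ is a probability density.

Since $m_{Y(t)}(s)=m_Y(t+s)/m_Y(t)$, we have $1/D(Y(t))=\rho_Y(t)$. Taking $\varphi(Y,Y')=F(Y')/D(Y)$ in (\ref{transport}) gives
\begin{equation}\label{invariant}
\E\int\rho_Y(t)\,F(Y(t))\,dt=\E F(Y)\qquad\text{for all measurable }F\ge0 .
\end{equation}
So if $t$ is drawn from $\rho_Y$, then $Y(t)$ has the law of $Y$. The statistic $U(\psi_0)$ computed from $Y(t)$ equals $\int_{t_-}^t\rho_Y$, which is uniform given $Y$. Hence $U(\psi_0)$ is uniform.

\emph{Part II: length.} We first show that $\inf\rho_Y=0$ almost surely. If $\inf\rho_Y>0$, then $t_+<\infty$. The solution then leaves every compact subset of $\mathcal O$, so $\Phi(Y(t))\to\infty$ and
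\[
\int\rho_Y(t)\,\Big|\frac d{dt}\Phi(Y(t))\Big|\,dt=\infty .
\]
By (\ref{invariant}), this integral has expectation $\E|\sum_iv_i\partial_i\Phi|$. That is finite by the Cauchy--Schwarz inequality and the proof of Theorem \ref{main}, which proves the claim.

It follows that $\bar\rho=\sup\rho_Y\le\int|\rho_Y'|$. Since $\rho_Y'(t)=\rho_Y(t)\,\delta v(Y(t))$, equation (\ref{invariant}) gives $\E\bar\rho\le\E|\delta v|\le C\sigma_n(b)$. For $\Delta>0$,
\[
U(\psi_0+\Delta)\le\frac{\int_{t<0}e^{\Delta t}\rho_Y(t)\,dt}{\int_{t>0}e^{\Delta t}\rho_Y(t)\,dt}\le\frac{\bar\rho}{\Delta\{1-U(\psi_0)\}} .
\]
In the same way, $1-U(\psi_0-\Delta)\le\bar\rho/\{\Delta U(\psi_0)\}$. Every $\psi\in\mathcal C_\alpha$ therefore satisfies
\[
|\psi-\psi_0|\le\frac{2\bar\rho}{\alpha\min\{U(\psi_0),1-U(\psi_0)\}}=O_P\{\sigma_n(b)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
We construct an estimator that is unbiased at every parameter value and nearly efficient at the true value $\Theta_0$. Its construction may use $\Theta_0$, because conditioning on $T$ will remove that dependence.

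\emph{Part I: norms and splitting.} Assume that $X^\top X=I$. For $\Delta=(\Delta_1,\Delta_2)$ with $\Delta_2$ symmetric, put
\[
q_i^\Delta(y)=y^\top\Delta_1x_i-\tfrac12y^\top\Delta_2y,\qquad|\Delta|_i^2=\|\Delta_1x_i\|^2+\|\Delta_2\|_F^2,\qquad\|\Delta\|^2=\sum_i|\Delta|_i^2 .
\]
Then $|\Delta|_i^2\le\kappa\|\Delta\|^2$. The pairs $(Bx_i,\Lambda)$ lie in a fixed compact set, so $\Var\{q_i^\Delta(y_i)\}$ is comparable to $|\Delta|_i^2$. Let $\|\cdot\|_*$ be the dual norm. Since $\|Bc\|\le L\sqrt n\|c\|$, Theorem \ref{main} gives
\begin{equation}\label{dual}
\E\{\xi(\hat\Theta-\Theta_0)\}^2\le C\|\xi\|_*^2
\end{equation}
for every fixed linear functional $\xi$.

We use the following theorem of Kyng et al.\ (2020), which builds on Marcus et al.\ (2015). For any vectors $a_1,\dots,a_n$, there are signs such that
\[
\Big\|\sum_i\pm a_ia_i^\top\Big\|\le4\Big\|\sum_i\|a_i\|^2a_ia_i^\top\Big\|^{1/2}.
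\]
For $a_i=(x_i^\top,n^{-1/2})^\top$, the right side is at most $8\sqrt\kappa$. For small $\kappa$, the signs thus split the sample into sets $I_1,I_2$ with $|I_k|\ge n/3$ and $\sum_{I_k}x_ix_i^\top\succeq I/3$. Each part has leverage at most $3\kappa$.

Let $\hat\Theta^{(k)}$ be the estimator computed from the observations outside $I_k$, with its precision matrix symmetrized. It satisfies (\ref{dual}). It is also unbiased at every parameter value, since (C3) always holds for some $L$ and $n_0$ does not depend on $L$.

\emph{Part II: approximating the efficient score.} Scale $\psi=\psi_n$ so that $\mathrm{CR}_n=1$. Let $\Delta$ satisfy $\psi(\Delta')=\sum_i\Cov(q_i^\Delta,q_i^{\Delta'})$ for all $\Delta'$, and put $\varphi_i=q_i^\Delta-\E q_i^\Delta$. Then $\sum_i\E\varphi_i^2=1$ and $\|\Delta\|\le C$.

For $u\in C_c^\infty(S;\R^d)$, define
\[
\delta_i^\Theta u=\mathrm{div}\,u(y_i)+u(y_i)^\top\{\nabla\log p_0(y_i)+\Theta z_i\},
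\]
which has mean zero under $\Theta$. A function in $L^2(f_i)$ orthogonal to every $\delta_i^{\Theta_0}u$ has zero distributional gradient on $S$. It is constant because $S$ is connected. The functions $\delta_i^{\Theta_0}u$ are therefore dense among the centered functions in $L^2(f_i)$.

Given $\epsilon>0$, we can thus choose fields $u_i$ with
\[
\E(\delta_i^{\Theta_0}u_i+\varphi_i)^2\le\epsilon^2|\Delta|_i^2,\qquad\sup_y(1+\|y\|)\|u_i(y)\|\le C_\epsilon|\Delta|_i .
\]
To see that $C_\epsilon$ is uniform, normalize $|\Delta|_i=1$. For a fixed field, the approximation error is continuous in $Bx_i$, $\Lambda$ and the coefficients of $q_i^\Delta$. These range over a compact set, so finitely many fields suffice.

\emph{Part III: the comparison estimator.} Define random linear functionals
\[
\xi_k(\Delta')=\sum_{i\in I_k}u_i(y_i)^\top\Delta'z_i .
\]
Let $\bar\xi_k$ be their means under $\Theta_0$, and let $\zeta=\psi-\bar\xi_1-\bar\xi_2$. Since $\Delta'z_i=\nabla q_i^{\Delta'}(y_i)$, integration by parts gives
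\[
\zeta(\Delta')=\sum_i\Cov(\varphi_i+\delta_i^{\Theta_0}u_i,\ q_i^{\Delta'}),
\]
so $\|\zeta\|_*\le C\epsilon$. The summands of $\xi_k$ are independent and have dual norm at most $C_\epsilon\sqrt\kappa\,|\Delta|_i$. After enlarging $C_\epsilon$, this gives $\E\|\xi_k-\bar\xi_k\|_*^2\le C_\epsilon\kappa$.

Consider the statistic
\[
\tilde\psi=\zeta(\hat\Theta)+\sum_{k=1}^2\Big\{\bar\xi_k(\hat\Theta^{(k)})-\sum_{i\in I_k}\delta_i^{\hat\Theta^{(k)}}u_i\Big\}.
\]
Because $\delta_i^\Theta$ is affine in $\Theta$, for every $\Theta$ we have
\[
\tilde\psi-\psi(\Theta)=-\sum_i\delta_i^\Theta u_i+\zeta(\hat\Theta-\Theta)-\sum_{k=1}^2(\xi_k-\bar\xi_k)(\hat\Theta^{(k)}-\Theta).
\]
As $\xi_k$ is independent of $\hat\Theta^{(k)}$, each term has mean zero under $\Theta$. So $\tilde\psi$ is unbiased everywhere, and completeness gives $\E(\tilde\psi\mid T)=\psi(\Theta^*)$. At $\Theta_0$, the same identity and (\ref{dual}) give
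\[
\E\Big\{\tilde\psi-\psi(\Theta_0)-\sum_i\varphi_i\Big\}^2\le C\epsilon^2+C_\epsilon\kappa .
\]
The sum $\sum_i\varphi_i$ is a function of $T$, so this bound also holds with $\psi(\Theta^*)$ in place of $\tilde\psi$. Letting $\kappa\to0$ and then $\epsilon\to0$ shows that $\psi(\Theta^*)-\psi(\Theta_0)-\sum_i\varphi_i\to0$ in $L^2$. Finally, $\sum_i\E|\varphi_i|^3\le C\sum_i|\Delta|_i^3\le C\sqrt\kappa$, and Lyapounov's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bv}]
Replacing $(y_i,x_i)$ by $(V_iy_i,x_i/V_i)$ leaves $T$ unchanged, so assume that $V_i=1$. By the coarea formula, for almost every $s>0$ the set $\{f_i>s\}$ is, up to a null set, a union of $k_i(s)$ disjoint bounded intervals, and $\int2k_i(s)\,ds\le1$.

Independently for each $i$, draw $(y_i,s)$ uniformly under the graph of $f_i$. Let $(l_i,r_i)$ be the interval of $\{f_i>s\}$ containing $y_i$. Given these intervals, $Y$ is uniform on a box. Put
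\[
\omega_i=(y_i-l_i)(r_i-y_i)/(r_i-l_i),\qquad w_i=\omega_i^2 .
\]
Then $|\partial_i\omega_i|\le1$, and $\omega_i$ is at least half the distance from $y_i$ to the nearer endpoint. Unconditionally, the $\omega_i$ are independent and $\Prob(\omega_i\le t)\le\int4t\,k_i(s)\,ds\le2t$.

Let $v_i=w_ix_i^\top(X^\top WX)^{-1}c$, so that $Q=c^\top(X^\top WX)^{-1}c$. Proposition \ref{gram}, applied to the weights $4w_i$, gives
\[
\E Q\le\frac{96}{1-2\kappa}\,c^\top(X^\top X)^{-1}c .
\]
Formula (\ref{K}) with $z_i=x_i$ and $e_j=0$ gives $\|K\|_F^2\le4Q$. Apply Lemma \ref{ibp} on the box with $\Phi=-\sum_i\log\omega_i$, and average over the intervals. We obtain $\E\,\delta v=0$ and $\E(\delta v)^2\le4\E Q$. Since $\sum_iv_ix_i=c$, we also obtain
\[
\E\{\varphi(T)\,\delta v\}=-\E\{c^\top\nabla\varphi(T)\},\qquad\varphi\in C_c^\infty(\R^p).
\]
Thus $g_\beta$ is weakly differentiable and $c^\top(\nabla g_\beta/g_\beta)(T)=\E(\delta v\mid T)$. This gives the mean and the covariance bound. Finally, $g_{\beta'}(t)$ is proportional to $g_\beta(t)e^{(\beta'-\beta)^\top t}$, so $\hat\beta$ does not depend on $\beta$.
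\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The sum $s$ of the two responses in a group is sufficient. Its density is proportional to $q(s)e^{\mu s}$ on $(0,\infty)$, where
\[
q(s)=\int_0^se^{-y^2/2-(s-y)^2/2}\,dy .
\]
Since $q(0)=0$, integration by parts shows that $-q'/q$ is unbiased for $\mu$. Since $q'(0)=1$, its second moment is infinite.

Let $\mu$ be uniform on $[0,1]$. We claim that for every $\epsilon>0$ there is a bounded function $u$ with
\[
\E u(\mu)=0,\qquad\E\{\mu\,u(\mu)\}=1,\qquad\E[\E\{u(\mu)\mid s\}^2]\le\epsilon^2 .
\]
Otherwise, $\E(u\mid s)\mapsto\E(\mu u)$ would be a well-defined bounded linear functional on a subspace of $L^2$, as $u$ ranges over bounded centered functions. There would then be a square integrable $\gamma(s)$ with $\E(\mu u)=\E\{\gamma(s)u\}$ for all such $u$. Hence $\E\{\gamma(s)\mid\mu\}-\mu$ would be almost everywhere constant. By uniqueness of Laplace transforms, $\gamma$ would equal $-q'/q$ plus a constant, which is not square integrable. This proves the claim.

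Fix $t>4M$. Draw $\mu_1,\dots,\mu_p$ independently, either from the uniform density or from $1+tu/\sqrt p$, which is a density for large $p$. The $\chi^2$ divergence between the two resulting laws of the data is at most
\[
(1+t^2\epsilon^2/p)^p-1\le e^{t^2\epsilon^2}-1 .
\]
The two prior means of $\bar\mu$ differ by $t/\sqrt p$. Under either prior, $\bar\mu$ is within $t/(4\sqrt p)$ of its mean except with probability at most $4/t^2$.

Any estimator defines a test that selects the nearer prior mean. The two error probabilities of this test sum to at least one minus the total variation distance. It follows that
\[
\sup_\mu\Prob_\mu\Big(|\hat\psi-\bar\mu|\ge\frac t{4\sqrt p}\Big)\ge\frac12\Big\{1-(e^{t^2\epsilon^2}-1)^{1/2}\Big\}-\frac4{t^2}.
\]
Since $t/(4\sqrt p)>M/\sqrt n$, the result follows on letting $n\to\infty$, then $\epsilon\to0$, and then $t\to\infty$.
\end{proof}

\section*{References}
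\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B} 32, 283--301.
\item Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.} 17, 975--982.
\item Bobkov, S., Chistyakov, G. and G\"otze, F. (2014). Fisher information and the central limit theorem. \emph{Probab. Theory Related Fields} 159, 1--59.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Ciccotti, G., Kapral, R. and Vanden-Eijnden, E. (2005). Blue moon sampling, vectorial reaction coordinates, and unbiased constrained dynamics. \emph{ChemPhysChem} 6, 1809--1814.
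\item Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2019). Computationally and statistically efficient truncated regression. \emph{COLT}.
\item Daskalakis, C., Rohatgi, D. and Zampetakis, M. (2020). Truncated linear regression in high dimensions. \emph{NeurIPS}.
\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 1548--1566.
\item Honor\'e, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \emph{Econometrica} 60, 533--565.
\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
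\item Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Comput. Statist. Data Anal.} 51, 2499--2512.
\item Kyng, R., Luh, K. and Song, Z. (2020). Four deviations suffice for rank 1 matrices. \emph{Adv. Math.} 375, 107366.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Liu, S., Kanamori, T. and Williams, D. J. (2022). Estimating density models with truncation boundaries using score matching. \emph{J. Mach. Learn. Res.} 23.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 327--350.
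\item Nagai, M. and Yano, K. (2026). The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}. Springer.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Rotskoff, G. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. \emph{Phys. Rev. Lett.} 122, 150602.
\item Rugh, H. H. (1997). Dynamical approach to temperature. \emph{Phys. Rev. Lett.} 78, 772--774.
\item Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.
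\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 262--278.
\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116, 14516--14525.
\item Xu, J., Scealy, J. L., Wood, A. T. A. and Zou, T. (2022). Generalized score matching for regression. arXiv:2203.09864.
\item Yu, S., Drton, M. and Shojaie, A. (2019). Generalized score matching for non-negative data. \emph{J. Mach. Learn. Res.} 20.
\item Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. \emph{IEEE Trans. Inform. Theory} 44, 1246--1250.
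\end{list}

\end{document}
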